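\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\def\R{\mathbf{R}}
\def\Z{\mathbf{Z}}
\def\AC{\mathcal{A}}
\def\BC{\mathcal{B}}
\def\EC{\mathcal{E}}
\def\GC{\mathcal{G}}
\def\HC{\mathcal{H}}
\def\LC{\mathcal{L}}
\def\TC{\mathcal{T}}
\def\al{\alpha}
\def\be{\beta}
\def\de{\delta}
\def\ep{\epsilon}
\def\ga{\gamma}
\def\ka{\varkappa}
\def\la{\lambda}
\def\om{\omega}
\def\si{\sigma}
\def\Si{\Sigma}
\def\Ga{\Gamma}
\def\pa{\partial}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\dist}{dist}

\newtheorem{prop}{Proposition}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}

\begin{document}

\title{Long horizons in zero-sum nonlinear Markov games:\\
a generic law of large numbers on all time scales}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
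Two major players with opposite interests control $N$ mean-field interacting
agents of finitely many types during a time $T$. The data are Lipschitz in the
state and the migration rates are positive. Nothing is assumed about the
attractors, the stability or the controllability of the kinetic equations.
We include the game in a monotone family in which one player may change the
rates by a fraction $|\de|$. We then prove a nonasymptotic inequality between
the values for two large populations and two long horizons, with nearly the
same ratio $(\log T)/N$ and slightly different $\de$.

It follows that, for a given limiting initial state and a given
$\la\in[0,\infty]$, and for all but countably many $\de$, the value per unit
time converges as $N,T\to\infty$ with $(\log T)/N\to\la$. For almost every
$\de$ the long-run value converges at a polynomial rate in $N$. On average over
$\de$, the error of the deterministic approximation is bounded by a positive
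power of $(\log T)/N$, for all $T\ge2$. If the action set of the maximizer has
no isolated points, then, for the given state and $\la$, convergence holds at
$\de=0$ for a generic game. Examples show that exceptional games exist, and that
the limits $N\to\infty$ and $T\to\infty$ fail to commute on an open set of games.
\end{abstract}

\section*{Basic notation}

The Euclidean norm is $|\cdot|$ and the standard basis of $\R^d$ is
$e_1,\dots,e_d$. We write $r^+=\max(r,0)$, $\osc f=\max f-\min f$ and
$\log0=-\infty$. A dot denotes the derivative in time.

The letter $C$ stands for positive constants that depend only on the game and may
change from line to line. The phrase `$\ep$ is small' means $0<\ep\le\ep_0$, with
$\ep_0$ depending only on the game. Neither $C$ nor $\ep_0$ depends on the number
of agents, the horizon, the initial state or the parameter $\de$.
For a game with $d$ types of agents we put
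\[
\ka=32d+200.
\]
LLN stands for the law of large numbers and ODE for ordinary differential equation.

\section{Introduction: main model and long horizons}

\subsection{Two principals and a pool of small players}

In a nonlinear Markov game, major players (principals) act on a large number of
small players, and the dynamic LLN replaces the resulting Markov chain by
deterministic kinetic equations. Kolokoltsov and Malafeyev \cite{KM} develop this
reduction, and ask in their Section 2.3 whether the limits of many agents and of
long times can be interchanged. For forward looking principals their error bounds
grow exponentially with the horizon. Their undiscounted long-horizon result
concerns one principal near an exponentially stable optimal rest point
\cite[Section 3.5]{KM}. Our subject is the game of two principals on arbitrary
horizons, with no condition of this kind.

The types $\{1,\dots,d\}$ are divided into pools. Each pool has at least two types
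and contains $N$ agents. One pool is the basic case, and two pools allow each
principal to have her own small players. Let $\Si\subset\R^d_+$ be the set of
vectors whose coordinates sum to $1$ in every pool. The state space is
$\Si_N=\Si\cap\Z^d/N$. For $x\in\Si$, let $x^N$ be the nearest point of $\Si_N$,
ties being broken lexicographically. Let $\EC$ be the set of ordered pairs $(i,j)$
of different types from the same pool.

Players I and II choose actions $a\in\AC$ and $b\in\BC$ from compact metric spaces.
For $(i,j)\in\EC$, each agent of type $i$ turns to type $j$ at the rate
$Q_{ij}(x,a,b)$. Player II pays $B(x,a,b)$ per unit time to player I.
The following is assumed throughout.

\medskip
(A) {\it The functions $B$ and $Q_{ij}$, $(i,j)\in\EC$, are continuous, and are
Lipschitz in $x$ uniformly in $(a,b)$. All $Q_{ij}$ are strictly positive.}
\medskip

For instance, the pressure and resistance rates $x_j(R_j-R_i)^+$ of \cite{KM},
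with Lipschitz payoffs $R_j$, satisfy (A) once any positive rate of mutation is
added. A single principal corresponds to a one-point set $\BC$.

\subsection{Introducing an advantage}

Over long periods, exact ties between competing regimes can destroy convergence
(Section \ref{sectwo}). To isolate them we use a parameter $\de\in[-1/2,1/2]$,
called the {\it advantage}. If $\de>0$, player I may at any time multiply each rate
by a factor of her choice from $[1-|\de|,1+|\de|]$. If $\de<0$, this right belongs
to player II. The original game is $\de=0$.

For $\xi\in\R^{\EC}$ put $\xi^\de_{ij}=\xi_{ij}+\de|\xi_{ij}|$ and
\[
\HC^\de(x,\xi)=\max_a\min_b\Big[B(x,a,b)+\sum_{(i,j)\in\EC}x_iQ_{ij}(x,a,b)\xi^\de_{ij}\Big].
\]
For $f$ on $\Si_N$ let $\nabla_{ij}f(x)=f(x+(e_j-e_i)/N)-f(x)$. This difference is
needed only when $x_i>0$, and inequalities involving it will be checked only in
that case. The total value $S=S_N^\de(t,x)$ of the game of length $t$, in which
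player II sees the current action of player I, is the solution of the Isaacs equation
\begin{equation}
\label{eqisaacs}
\dot S(t,x)=\HC^\de(x,N\nabla S(t,x)),\qquad S(0,x)=0,\qquad x\in\Si_N.
\end{equation}
This is a finite system of ODEs. We study
\[
V_N^\de(T,x)=\frac{S_N^\de(T,x)}{T},\quad
g_N^\de=\lim_{T\to\infty}V_N^\de(T,x),\quad
V_\infty^\de(T,x)=\limsup_{N\to\infty}V_N^\de(T,x^N).
\]
The long-run value $g_N^\de$ does not depend on $x$ (Proposition \ref{propspan}).
It is standard that $V_\infty^\de$ is a true limit, and is the value per unit time
of the differential game governed by the kinetic equations, because
\eqref{eqisaacs} is a monotone scheme for that game; see \cite{BS}, and \cite{Av}
for a strategic approach. The proofs of our theorems use only the definition above.

\subsection{Main results}

The central result, Theorem \ref{thmain}, compares populations of sizes $M$ and $N$.
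For small $\ep$ it states that
\begin{equation}
\label{eqintro1}
V_N^{\de+\ep}(T',y)\ge V_M^\de(T,x)-C\ep,
\end{equation}
provided that $M,N,T,T'\ge\ep^{-\ka}$, and that $|x-y|$ and
$|(\log T)/M-(\log T')/N|$ do not exceed $\ep^\ka$. There is no upper bound on the
horizons and no further relation between $M$ and $N$.

Hence every game satisfying (A) has a limiting value $v^\de(\la,x)$,
nondecreasing in $\de$, such that for all $N,T\ge1$ and $x\in\Si_N$
\begin{equation}
\label{eqintro2}
\int_{-1/2}^{1/2}\Big|V_N^\de(T,x)-v^\de\Big(\frac{\log T}{N},x\Big)\Big|\,d\de
\le C\min(N,T)^{-1/\ka}.
\end{equation}
For given $(\la,x)$ there is convergence at all but countably many $\de$.
For almost every $\de$ the long-run values $g_N^\de$ converge at the rate
$N^{-1/\ka}$ (Theorem \ref{thlimit}).

The kinetic equations describe the scale $\la=0$. For all $N\ge1$, $T\ge2$ and
$x\in\Si_N$,
\begin{equation}
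\label{eqintro3}
\int_{-1/2}^{1/2}|V_N^\de(T,x)-V_\infty^\de(T,x)|\,d\de
\le C\Big(\frac{\log T}{N}\Big)^{1/(\ka+7)}
\end{equation}
(Theorem \ref{thkin}). Estimates based on Gronwall's lemma are useful up to
horizons of order $\log N$. On average over $\de$, \eqref{eqintro3} covers all
horizons $e^{o(N)}$.

Finally, if $\AC$ has no isolated points, the advantage can be removed. For given
$(\la,x)$, convergence holds at $\de=0$ for a dense $G_\de$ set of games
(Theorem \ref{thgen}).

The exponent $\ka$ has not been optimized. For $\la>0$ we obtain the limit and
two-sided bounds for it in terms of a finite population, but no closed formula.

\subsection{Brief guide to the content}

Section \ref{secprel} collects two estimates for the Isaacs equation.
Section \ref{secshort} shows how the advantage is used in the simplest case of short
horizons.

On long horizons the differences between the values of two states can be of order
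$e^{N\theta}$, so that very rare transitions matter. A principal has to weigh rare
gains against rare losses. One therefore has to compare solutions that are
exponentially large and change sign, and the usual logarithmic transformation does
not apply to them. Section \ref{secsign} proves a comparison principle for the
signs of such solutions. This is the main step.

In Section \ref{seclong} the value function for $M$ agents is reduced to a step
function. Each of its steps $e^{M\theta}$ is replaced by $e^{N\theta}$, and the
result gives a lower bound for the value with $N$ agents.
Sections \ref{seclimit} and \ref{secgen} draw the consequences, and
Section \ref{sectwo} contains examples. Earlier work is discussed in the Appendix.

\section{Preliminaries: Isaacs equations}
\label{secprel}

In this section, in Section \ref{secsign} and in the proof of Theorem \ref{thmain},
the advantage may be a vector $\de\in[-1/2,1/2]^{\EC}$, with
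$\xi^\de_{ij}=\xi_{ij}+\de_{ij}|\xi_{ij}|$. Inequalities and absolute values in
$\R^\EC$ are understood coordinatewise.

The function $\HC^\de$ is Lipschitz and nondecreasing in $\xi$. Hence
\eqref{eqisaacs} obeys the usual comparison principle: a subsolution and a
supersolution, Lipschitz in $t$ and ordered at $t=0$, remain ordered.
In particular, for two games with the same pools and a constant $c$,
\begin{equation}
\label{eqmono}
\HC_1\le\HC_2+c\quad\Longrightarrow\quad V_{1,N}\le V_{2,N}+c.
\end{equation}
Thus all the values are bounded by $\max|B|$ and are nondecreasing in $\de$.
Comparison also gives
\begin{equation}
\label{eqsub}
S(t,x)+\min S(s,\cdot)\le S(t+s,x)\le S(t,x)+\max S(s,\cdot),
\end{equation}
whence $\min B\le\dot S\le\max B$.

\begin{prop}
\label{propspan}
There is $\la_0>0$, depending only on the game, such that
$\osc S_N^\de(t,\cdot)\le e^{\la_0N}$ for all $N,t,\de$. The limit $g_N^\de$
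exists, does not depend on $x$, and satisfies
$|V_N^\de(T,x)-g_N^\de|\le e^{\la_0N}/T$.
\end{prop}

\begin{proof}
Fix $t$ and put $f=S(t,\cdot)-\min S(t,\cdot)+1\ge1$. Choosing optimal actions at $x$
in \eqref{eqisaacs}, we find $q_{ij}\in[1/C,C]$ with
$N\sum x_iq_{ij}\nabla_{ij}f(x)\le C$. Therefore
\[
f(x+(e_j-e_i)/N)\le Cf(x)/x_i\qquad\text{if }x_i>0.
\]
Join a point of minimum of $f$ to any other point by a lattice path along which
every coordinate is monotone. If $x_i$ decreases $n$ times, the values of $Nx_i$
before these steps are distinct positive integers. So the corresponding factors
have product at most $(CN)^n/n!\le e^{CN}$. This proves the first claim.

By \eqref{eqsub}, $\max S(t,\cdot)$ is subadditive in $t$ and $\min S(t,\cdot)$ is
superadditive. Their difference is bounded, so they have a common growth rate
$g_N^\de$, and $\min S(T,\cdot)\le Tg_N^\de\le\max S(T,\cdot)$.
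\end{proof}

Let $F^\de(x,\xi)$ be the function $\HC^\de(x,\xi)$ with $B$ replaced by $0$, and let
\[
\LC_N^\de f(x)=NF^\de(x,\nabla f(x)).
\]
The function $F^\de$ is positively homogeneous in $\xi$. The next estimate says
that an additional advantage $\ep$ pays for errors of order $\ep^2$. It holds for
exponentials of any slope, and up to the boundary of $\Si$.

\begin{prop}
\label{propham}
Let $\ep$ be small, $\de'\ge\de+\ep$, and $x,y\in\Si$ with $|x-y|\le\ep^2$. Let $p$ be a
non-negative multiple of $x-y$ and $\zeta_{ij}=e^{p_j-p_i}-1$. If $\eta\ge0$,
$|m-1|\le\ep^2$ and
\begin{equation}
\label{eqxi}
\xi\le\zeta+\ep^2|\zeta|+\eta,\qquad \xi'\ge\zeta-\ep^2|\zeta|-\eta,
\end{equation}
then
\[
mF^\de(x,\xi)-F^{\de'}(y,\xi')+\ep^2|p|\,|x-y|\le C\eta.
\]
The same is true with $\min_a\max_b$ in the definition of $F$.
\end{prop}

\begin{proof}
Put $z=x-y$ and $D=\sum y_i|\zeta_{ij}|$. We first show that, for any coefficients
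$q_{ij}$ lying between two fixed positive constants,
\begin{equation}
\label{eqD}
|p|\,|z|\le CD,\qquad \sum z_iq_{ij}\zeta_{ij}\le C|z|D.
\end{equation}
It is enough to consider one pool, on which $p\ne0$. Let $z_k<0$ and $z_l>0$ be the
least and the greatest coordinates of $z$ there, and let $s=p_l-p_k$. The
coordinates of $z$ sum to zero, so $|z_k|\ge(z_l-z_k)/d$. Hence $|z_k|\ge|z|/C$ and
$p_l\le(1-1/d)s$. As $y_k\ge|z_k|$, we get $D\ge y_k\zeta_{kl}\ge|z_k|s$, which gives
the first inequality.

In the second one, the term $(k,l)$ is at most $-|z|(e^s-1)/C$. The terms with $z_i>0$
are at most $C|z|e^{(1-1/d)s}$. The other terms are at most $C|z|$, since
$\zeta\ge-1$. So the sum is negative when $s$ exceeds some constant $s_0$.
For $s\le s_0$ the sum is at most $C|z|s$. Choose $i$ with $y_i\ge1/d$. One of
$p_l-p_i$ and $p_i-p_k$ is at least $s/2$, so that $D\ge(1-e^{-s/2})/d\ge s/C$.
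This proves \eqref{eqD}.

Since $F$ is Lipschitz and nondecreasing in $\xi$, we may assume that $\eta=0$ and that
\eqref{eqxi} holds with equalities. Then $m\xi^\de\le\zeta^\de+C\ep^2|\zeta|$ and
$(\xi')^{\de'}\ge\zeta^\de+(\ep-C\ep^2)|\zeta|$. By \eqref{eqD} and (A), for all $(a,b)$,
\begin{align*}
m\sum x_iQ_{ij}(x,a,b)\xi^\de_{ij}&\le\sum y_iQ_{ij}(y,a,b)\zeta^\de_{ij}+C\ep^2D,\\
\sum y_iQ_{ij}(y,a,b)(\xi')^{\de'}_{ij}&\ge\sum y_iQ_{ij}(y,a,b)\zeta^\de_{ij}+\ep D/C.
\end{align*}
It remains to apply $\max_a\min_b$ (or $\min_a\max_b$) and to use
$\ep^2|p|\,|z|\le C\ep^2D$.
\end{proof}

\section{Dynamic LLN: short horizons}
\label{secshort}

When $T$ is much less than the number of agents, doubling the variables is enough.

\begin{prop}
\label{propshort}
Let $\ep$ be small, $\de,\de+\ep\in[-1/2,1/2]$ and $M,N\ge T\ep^{-6}$. If $x_0\in\Si_M$,
$y_0\in\Si_N$ and $|x_0-y_0|\le\ep^3$, then
\[
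V_N^{\de+\ep}(T,y_0)\ge V_M^\de(T,x_0)-2\ep.
\]
\end{prop}

\begin{proof}
Put $A=(1+\osc B)T\ep^{-4}$. Suppose that
\[
S_M^\de(t,x)-S_N^{\de+\ep}(t,y)-A|x-y|^2-\ep t
\]
has a positive maximum on $[0,T]\times\Si_M\times\Si_N$. At the point of maximum we
have $t>0$ and $|x-y|\le\ep^2$, and the derivative in $t$ is non-negative. With
$p=2A(x-y)$ and $\xi_{ij}=p_j-p_i$, maximality gives
\[
M\nabla S_M^\de\le\xi+2A/M,\qquad N\nabla S_N^{\de+\ep}\ge\xi-2A/N.
\]
In each pool $p$ sums to zero and some $y_i$ is at least $1/d$, so that
$\sum y_i|\xi_{ij}|\ge|p|/C$. Hence \eqref{eqisaacs} yields
\[
\ep\le C\ep^2(1+|p|)-\ep|p|/C+CA/\min(M,N)\le C\ep^2,
\]
a contradiction. Thus
$S_M^\de(T,x_0)-S_N^{\de+\ep}(T,y_0)\le A\ep^6+\ep T\le2\ep T$.
\end{proof}

\section{Comparison of signs for two population sizes}
\label{secsign}

For a small $\ep$ put
\[
\tau=\ep^2,\qquad \om=\ep^{-(8d+39)},\qquad h=\ep^{16d+54},\qquad \ga=\ep^3/\om.
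\]
These numbers are chosen so that, for $M,N\ge\ep^{-(32d+133)}$,
\begin{equation}
\label{eqpar}
\frac{1}{\om\sqrt h}=\ep^{12},\qquad \frac{\ep^{-8d}h}{\ga}=\ep^{12},\qquad
\frac{\om^2}{\min(M,N)}\le\ep h.
\end{equation}
Let $\la_1=\la_0+1$.

\begin{theorem}
\label{thsign}
Let $\ep$ be small, $\de'\ge\de+\ep$ and $M,N\ge\ep^{-(32d+133)}$. Let $u$ and $w$ solve
\[
\dot u=\LC_M^\de u\ \text{ on }\Si_M,\qquad \dot w=\LC_N^{\de'}w\ \text{ on }\Si_N,
\]
with $u(0,\cdot)\le e^{\la_1M}$ and $w(0,\cdot)\ge-e^{\la_1N}$. Assume that there is a set
$\Theta\subset\R$ of at most $\ep^{-8d}$ points with the following property. For every
pair $x\in\Si_M$, $y\in\Si_N$ with $|x-y|\le\ep^3$, one of the conditions
\begin{align}
u(0,x)\le e^{M\theta}\quad&\text{and}\quad w(0,y)\ge e^{N(\theta-h/2)},\label{eqinit1}\\
w(0,y)\ge-e^{N\theta}\quad&\text{and}\quad u(0,x)\le-e^{M(\theta-h/2)}\label{eqinit2}
\end{align}
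holds with some $\theta\in\Theta$. Then
\[
u(\tau,x)\ge e^{-M}\ \text{ and }\ |x-y|\le\ep^3+\ep^8\quad\Longrightarrow\quad w(\tau,y)>0.
\]
\end{theorem}

\begin{proof}
For $t\in[0,\tau]$, $x\in\Si_M$ and $y\in\Si_N$ define
\[
U(t,x)=\frac1M\log u(t,x)^+,\qquad W(t,y)=\frac1N\log(-w(t,y))^+,
\]
\[
\rho(t,x,y)=e^{-\ep^2t}|x-y|^2,\qquad P_r=\om^2((\rho-r)^+)^2.
\]
By comparison with constants, $U,W\le\la_1$. We say that $E(\be,r)$ holds if, for all
$(t,x,y)$,
\begin{equation}
\label{eqE}
U-P_r\ge\be\ \Longrightarrow\ w>0,\qquad\qquad W-P_r\ge\be\ \Longrightarrow\ u<0.
\end{equation}
Put $r_0=\ep^6-\ep^{11}/2$. The statement $E(\la_1+1,r_0)$ is vacuously true. We shall
lower the level $\be$ to $-1$ in steps of size $h$, with a small total loss in $r$.
All radii below lie in $(0,r_0]$.

Replace $(u,w,M,N,\de,\de')$ by $(-w,-u,N,M,-\de',-\de)$, and $\max_a\min_b$ by
$\min_a\max_b$. This preserves the assumptions and exchanges the two implications in
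\eqref{eqE}. So at each step it suffices to prove the first implication.

The functions $\rho$ and $P_r$ have gradients in $x$ and $y$ that are opposite to each
other, bounded by $C\om^2$, and Lipschitz with constant $C\om^2$. We write $\eta$ for
an error of the form $C\om^2/\min(M,N)$. By \eqref{eqpar}, $\eta\le C\ep h$.

\medskip
{\it Step 1. Separation of opposite signs.} We claim that $E(\be,r)$ implies
\begin{equation}
\label{eqsep}
U+W<2\be+2h-(r-\rho)\qquad\text{whenever }\rho\le r.
\end{equation}
Consider $G=U+W+r-\rho-2\be-h-ht$ on the compact set $\{\rho\le r\}$. It is continuous
with values in $[-\infty,\infty)$. Suppose that its maximum is non-negative and is
attained at $(t,x,y)$. There $u>0>w$, so $t>0$ by \eqref{eqinit1} and \eqref{eqinit2}.
Moreover, $U<\be$ and $W<\be$ by $E(\be,r)$, so that $\rho<r-h$. Hence we stay in the set
$\{\rho\le r\}$ when $t$ is decreased slightly, or when $x$ or $y$ is moved to a
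neighboring lattice point.

Let $p=\pa\rho/\pa x$ and $\si_{ij}=p_j-p_i$. Maximality in $x$ and in $y$ gives
\[
\xi_{ij}:=\frac{\nabla_{ij}u}{u}\le e^{\si_{ij}+\eta}-1,\qquad
\xi'_{ij}:=\frac{\nabla_{ij}w}{|w|}\ge1-e^{-\si_{ij}+\eta}.
\]
(These bounds are obvious if $u\le0$, respectively $w\ge0$, at the neighboring point.)
Since $|x-y|\le2\ep^3$ and $|\si_{ij}|\le C\ep^3$, conditions \eqref{eqxi} hold with
$C\eta$ in place of $\eta$. By homogeneity, $\dot U=F^\de(x,\xi)$ and
$\dot W=-F^{\de'}(y,\xi')$. Also $-\dot\rho=\ep^2|p|\,|x-y|/2$.
Proposition \ref{propham} now gives $0\le\dot G\le C\ep h-h<0$. This contradiction
proves \eqref{eqsep}.

\medskip
{\it Step 2. Comparison above a given level.} Put
\[
\psi(\al)=\al+\min(\ga\dist(\al,\Theta),4h),\qquad\psi(-\infty)=-\infty.
\]
This function is piecewise linear, has slopes in $[1-\ga,1+\ga]$, and fixes the points of
$\Theta$. Let $\be'\ge-2$, and suppose that for some $r'$ and all $(t,x,y)$
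\begin{equation}
\label{eqhyp}
\psi(U)-P_{r'}\ge\be'\quad\Longrightarrow\quad w>-e^{N\be'}.
\end{equation}
We claim that then
\begin{equation}
\label{eqconc}
\psi(U)-P_{r'}\ge\be'+3h\quad\Longrightarrow\quad w>0.
\end{equation}
Define
\[
Z=\frac1N\log\big(\max(w,-e^{N\be'})+2e^{N\be'}\big)\ge\be',\qquad
G=\psi(U)-P_{r'}-Z-h-ht.
\]
It is enough to show that $G<0$ everywhere. Indeed, the premise of \eqref{eqconc} then
gives $Z>\be'+h$, and hence $w>0$, because $e^{Nh}\ge2$.

Suppose that the maximum of $G$ is non-negative and is attained at $(t,x,y)$. There
$P_{r'}\le\la_1+3$, so that $(\rho-r')^+\le C/\om$ and $\rho<\ep^6$. If $t=0$, then
\eqref{eqinit1} holds, since $u>0$. This gives $\psi(U)\le\theta\le Z+h/2$ and $G<0$.
So $t>0$. The vector $p=\pa P_{r'}/\pa x$ is a non-negative multiple of $x-y$, and
$|p|\le C\om\ep^3$. Thus $\si_{ij}=p_j-p_i$ satisfies $|\si_{ij}|\le\om$.
Let $\zeta_{ij}=e^{\si_{ij}}-1$.

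At our point $\psi(U)-P_{r'}\ge\be'+h$, and moving $y$ to a neighbor changes $P_{r'}$ by
less than $h$. By \eqref{eqhyp}, $w>-e^{N\be'}$ at $y$ and at all its neighbors. At these
points $e^{NZ}=w+2e^{N\be'}$. Hence $\dot Z=F^{\de'}(y,\xi')$ with
$\xi'=e^{-NZ}\nabla w$, and maximality in $y$ gives
\[
\xi'_{ij}\ge e^{\si_{ij}-\eta}-1\ge\zeta_{ij}-\eta(1+|\zeta_{ij}|).
\]
Maximality in $x$ gives $M\nabla_{ij}\psi(U)\le\si_{ij}+\eta$. By the bounds on the slopes
of $\psi$, we get $M\nabla_{ij}U\le\si_{ij}+2\ga|\si_{ij}|+2\eta$. We now use
$\ga\om=\ep^3$ and the elementary inequality $|\si|e^\si\le(1+|\si|)|e^\si-1|$.
For $\xi=\nabla u/u$ they yield
\[
\xi_{ij}\le\zeta_{ij}+4e^{\si_{ij}}(\ga|\si_{ij}|+\eta)
\le\zeta_{ij}+4(\ga(1+\om)+\eta)|\zeta_{ij}|+4\eta.
\]
Thus \eqref{eqxi} holds with $4\eta$ in place of $\eta$. The left derivative of $\psi(U)$
in $t$ equals $mF^\de(x,\xi)$ with $|m-1|\le\ga$, and
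$-\dot P_{r'}=\ep^2|p|\,|x-y|/2$. By Proposition \ref{propham}, the left derivative of
$G$ is at most $C\ep h-h<0$. This contradicts maximality and proves \eqref{eqconc}.

\medskip
{\it Step 3. Lowering the level.} Assume $E(\be,r)$ with $\be>-1$. Call $\be$ {\it far}
if $\dist([\be-h,\be],\Theta)\ge4h/\ga$, and {\it near} otherwise. Put
\[
(\be',r_1)=
\begin{cases}
(\be,\ r)&\text{if $\be$ is far},\\
(\be-4h,\ r-16h)&\text{if $\be$ is near},
\end{cases}
\qquad r'=r_1-\frac{3\sqrt h}{\om}.
\]
We show that $E(\be-h,r')$ holds. If $\rho>r_1$, then $P_{r'}\ge P_r+9h$. Therefore
$E(\be,r)$ gives
\begin{equation}
\label{eqout}
\rho>r_1\ \text{ and }\ U-P_{r'}\ge\be-9h\quad\Longrightarrow\quad w>0.
\end{equation}

Let us check \eqref{eqhyp}. Its premise implies $U-P_{r'}\ge\be-8h$, and in particular
$u>0$. If $\rho>r_1$, we use \eqref{eqout}. If $\rho\le r_1$ and $\be$ is far, the second
implication in \eqref{eqE} gives $W<\be=\be'$. If $\rho\le r_1$ and $\be$ is near,
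\eqref{eqsep} gives $W<2\be-14h-U\le\be-6h<\be'$. So \eqref{eqhyp} holds, and hence so
does \eqref{eqconc}.

Now let $U-P_{r'}\ge\be-h$. We must show that $w>0$. If $\be$ is near, this follows from
\eqref{eqconc}, as $\be-h=\be'+3h$. Let $\be$ be far. If $\rho>r$, we use \eqref{eqout}.
If $\rho\le r$ and $U\ge\be$, we use $E(\be,r)$. In the remaining case
$U\in[\be-h,\be)$, so that $\psi(U)=U+4h$ and \eqref{eqconc} applies.

\medskip
{\it Step 4. The total loss.} Starting from $\la_1+1$, we reach a level $\be\le-1$ in at
most $C/h$ steps. Each point of $\Theta$ makes at most $8/\ga+2\le10/\ga$ of these
levels near. By \eqref{eqpar}, the total decrease of $r$ is at most
\[
\frac Ch\cdot\frac{3\sqrt h}{\om}+16h\cdot\frac{10\,\ep^{-8d}}{\ga}
\le C\ep^{12}\le\frac{\ep^{11}}2.
\]
So the radii stay positive, and $E(-1,\ep^6-\ep^{11})$ holds. Finally, if
$|x-y|\le\ep^3+\ep^8$, then
\[
\rho(\tau,x,y)\le e^{-\ep^4}\ep^6(1+\ep^5)^2\le\ep^6-\ep^{11}.
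\]
The penalty vanishes at such a point, and the theorem follows from \eqref{eqE}.
\end{proof}

\begin{remark}
The two cases in Step 3 have a simple meaning. An exponent far from the initial
exponents $\Theta$ can arise only through a large deviation, and the advantage makes
this deviation cheaper. The function $\psi$ records the gain. Near $\Theta$ there is no
such gain, and we give up some distance instead. We can afford this because $\Theta$ is
finite.
\end{remark}

\section{Dynamic LLN: arbitrary horizons}
\label{seclong}

\begin{theorem}
\label{thmain}
Assume (A). Let $\ep$ be small and $\de,\de+\ep\in[-1/2,1/2]$. Let $x_0\in\Si_M$,
$y_0\in\Si_N$ and
\[
M,N,T,T'\ge\ep^{-\ka},\qquad |x_0-y_0|\le\ep^\ka,\qquad
\Big|\frac{\log T}{M}-\frac{\log T'}{N}\Big|\le\ep^\ka.
\]
Then
\[
V_N^{\de+\ep}(T',y_0)\ge V_M^\de(T,x_0)-C\ep.
\]
\end{theorem}

\begin{proof}
{\it Step 1. Making the payoff a coordinate.} After an increasing affine change of $B$
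we may assume that $1/4\le B\le3/4$. Add a pool with two types, `on' and `off'. Its
agents switch on at the rate $B(x,a,b)$ and off at the rate $1-B(x,a,b)$. Let $\chi$ be
the fraction of them that are on, and take $\chi$ as the running payoff. The extended
game satisfies (A). Give the two new transitions the advantage $\de_0$. On a function of
the form $f(x)+\chi$, these transitions and the running payoff together contribute
\[
B+\de_0[(1-\chi)B+\chi(1-B)]
\]
to the expression under $\max_a\min_b$ in \eqref{eqisaacs}. Hence $S_N^\de+\chi$ solves
the extended equation if $\de_0=0$, and $S_N^{\de+\ep}+\chi+\ep t$ is a supersolution
if the advantages are $\de+\ep$ and $\de_0=\ep$. By comparison, at $\chi=0$ the extended
total value is at least $S_M^\de-1$ for $M$ agents and the advantage $(\de,0)$. It is at
most $S_N^{\de+\ep}+\ep t$ for $N$ agents and the advantage $(\de+\ep,\ep)$.

It is therefore enough to treat the extended game. From now on $d$, $\Si$, $\la_0$ and
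the numbers of Section \ref{secsign} refer to that game, so that $\ka=32d+136$. The
advantages are vectors $\de$ and $\de'=\de+\ep$, and the payoff is a coordinate
$\chi(x)\in[0,1]$. Write $\LC=\LC_M^\de$, $\LC'=\LC_N^{\de'}$, $S=S_M^\de$ and
$S'=S_N^{\de'}$. Then
\[
\dot S=\LC S+\chi,\qquad \dot S'=\LC'S'+\chi.
\]
Let $\TC_t$ and $\TC'_t$ be the solution operators of $\dot u=\LC u$ and $\dot w=\LC'w$.
Since $\chi$ is linear, there is a constant $C_0$ such that, for all $f$ and $t$,
\begin{equation}
\label{eqC0}
|\LC(f+t\chi)-\LC f|\le C_0|t|,
\end{equation}
and the same holds for $\LC'$.

\medskip
{\it Step 2. A stationary subsolution for $M$ agents.} Put $c=S(T,x_0)/T-\ep$. As
$S'\ge0$, we may assume that $c>\ep$. Let
\[
f_0(x)=\max_{0\le t\le T}(S(t,x)-ct),\qquad f=\max(f_0,1).
\]
Then $1\le f\le T$, $f(x_0)\ge\ep T$, and $\osc f\le e^{\la_0M}$ by
Proposition \ref{propspan}. If $f_0(x)>0$, the maximum is attained at some $t>0$, where
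$\dot S(t,x)\ge c$. The function $S(t,\cdot)-ct$ touches $f_0$ from below at $x$.
Hence $\LC f_0(x)\ge c-\chi(x)$.

It follows that $\max(f_0+t(c-\chi)-C_0t^2,\,1)$ is a subsolution of $\dot u=\LC u$ for
$t\le\tau$. Indeed, where the first entry exceeds $1$ we have $f_0>0$, and we use the
last inequality and \eqref{eqC0}. Elsewhere the function takes its minimal value, so its
time derivative vanishes almost everywhere and $\LC$ of it is non-negative. Consequently
\begin{equation}
\label{eqstep}
\TC_\tau f(x)\ge f(x)+\tau(c-\chi(x))-C_0\tau^2\qquad\text{if }f(x)>1.
\end{equation}

\medskip
{\it Step 3. A step function for $N$ agents.} Divide $\Si_N$ into $K\le\ep^{-8d}$
nonempty cells $Y_1,\dots,Y_K$ of diameter at most $\ep^8$. This is possible because
$\Si$ has dimension less than $d$. Let
\[
\ell_k=\max\{f(x):x\in\Si_M,\ \dist(x,Y_k)\le\ep^3\},
\]
and let $x^{(k)}$ be a point where this maximum is attained. Number the cells so that
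$\ell_1\le\dots\le\ell_K$, and put $\Delta_j=\ell_{j+1}-\ell_j\le T$.

Let $y_0\in Y_{k_0}$, so that $\ell_{k_0}\ge\ep T$. If there is $j<k_0$ with
$\Delta_j\ge\ep T/(2K)$, let $j_*$ be one such index. Otherwise let $j_*=0$, in which
case $\ell_1\ge\ep T/2$. We call the cells with $k>j_*$ {\it upper}. In both cases
$Y_{k_0}$ is an upper cell, and $\ell_k>1$ for every upper cell.

Define new gaps by
\[
\Delta'_j=
\begin{cases}
\Delta_j&\text{if }\Delta_j\le2,\\
T'&\text{if }j=j_*,\\
\max\big(2,\ \min(\Delta_j^{N/M},\ \ep T'/K)\big)&\text{otherwise}.
\end{cases}
\]
The first two cases do not overlap, since $\ep T/(2K)>2$. The assumption on the horizons
shows that
\begin{equation}
\label{eqgaps}
\Delta'_j\ge2\quad\text{and}\quad
\Big|\frac{\log\Delta'_j}{N}-\frac{\log\Delta_j}{M}\Big|\le C\ep^\ka\log\frac1\ep
\qquad\text{if }\Delta_j>2.
\end{equation}
For $j=j_*$ this follows from $\ep T/(2K)\le\Delta_j\le T$, and for the other $j$ from
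$\Delta_j\le T$.

Put $\ell'_k=-\sum_{j=k}^{K-1}\Delta'_j$, and let $H=\ell'_k$ on $Y_k$. All new gaps with
$j\ne j_*$ are at most $\ep T'/K$. Hence
\begin{equation}
\label{eqH}
-\ep T'\le H\le0\ \text{ on the upper cells},\qquad H\le-T'\ \text{ on the other cells}.
\end{equation}

\medskip
{\it Step 4. Transfer of \eqref{eqstep}.} Fix an upper cell $Y_k$, and put
$s_0=\tau(\chi(x^{(k)})-c)+C_0\tau^2$. Choose $s\in[s_0+\tau^2,s_0+2\tau^2]$ so that
\[
\al_j:=\ell_j-\ell_k+s\quad\text{satisfies}\quad|\al_j|\ge\tau^2/(4K)\quad\text{for all }j.
\]
This is possible, because the excluded values of $s$ have measure at most $\tau^2/2$.
Note that $|s|\le1$. Put $\al'_j=\ell'_j-\ell'_k+s$. We claim that $\al_j$ and $\al'_j$
have the same sign, and that
\begin{equation}
\label{eqexp}
\Big|\frac{\log|\al_j|}{M}-\frac{\log|\al'_j|}{N}\Big|
\le C\ep^\ka\log\frac1\ep\le\frac h2.
\end{equation}
If all the gaps between $\ell_j$ and $\ell_k$ are at most $2$, then $\al'_j=\al_j$ and
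$\tau^2/(4K)\le|\al_j|\le2K+1$, which gives the claim. Otherwise both numbers have the
sign of $j-k$. In that case $|\al_j|$ lies between $\Delta/2$ and $2K\Delta$, where
$\Delta$ is the largest of these gaps. The same holds for $|\al'_j|$ and the new gaps.
So \eqref{eqexp} follows from \eqref{eqgaps}.

We apply Theorem \ref{thsign} to
\[
u(t,\cdot)=\TC_tf-\ell_k+s,\qquad w(t,\cdot)=\TC'_tH-\ell'_k+s.
\]
The required bounds with $\la_1=\la_0+1$ follow from $\osc f\le e^{\la_0M}$ and
\eqref{eqexp}. If $y\in Y_j$ and $|x-y|\le\ep^3$, then $u(0,x)\le\al_j$ and
$w(0,y)=\al'_j$. If $\al_j>0$, condition \eqref{eqinit1} holds with
$\theta_j=(\log\al_j)/M$. If $\al_j<0$, condition \eqref{eqinit2} holds with
$\theta_j=(\log|\al'_j|)/N$. So we can take $\Theta=\{\theta_1,\dots,\theta_K\}$.

By \eqref{eqstep}, $u(\tau,x^{(k)})\ge s-s_0\ge\tau^2\ge e^{-M}$. Every $y\in Y_k$ is
within $\ep^3+\ep^8$ of $x^{(k)}$. Hence $w(\tau,\cdot)>0$ on $Y_k$, that is,
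$\TC'_\tau H>H-s$ there. As $|\chi-\chi(x^{(k)})|\le2\ep^3$ on $Y_k$ and $\tau=\ep^2$,
we conclude that
\begin{equation}
\label{eqtrans}
\TC'_\tau H+\tau\chi-C_0\tau^2\ge H+\tau(c-\ep)\qquad\text{on all upper cells}.
\end{equation}

\medskip
{\it Step 5. Iteration.} We show by induction that
\begin{equation}
\label{eqiter}
S'(n\tau,\cdot)\ge H+n\tau(c-\ep)\quad\text{on }\Si_N,\qquad\text{for }n\tau\le T'.
\end{equation}
For $n=0$ this holds since $H\le0$. By \eqref{eqC0}, $\TC'_tH+t\chi-C_0t^2$ is a
subsolution of the equation for $S'$. So \eqref{eqiter} for $n$, together with
\eqref{eqtrans}, gives \eqref{eqiter} for $n+1$ on the upper cells. On the other cells
its right-hand side is non-positive by \eqref{eqH}, while $S'\ge0$.

Since $S'$ is nondecreasing in time, \eqref{eqiter} and \eqref{eqH} give
\[
\frac{S'(T',y_0)}{T'}\ge-\ep+\Big(1-\frac{\tau}{T'}\Big)(c-\ep)\ge\frac{S(T,x_0)}{T}-4\ep.
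\qedhere
\]
\end{proof}

\section{The limiting value and the kinetic equations}
\label{seclimit}

For $x\in\Si$ and $\la\in[0,\infty)$ define
\[
v^\de(\la,x)=\limsup_{M\to\infty}V_M^\de(Me^{\la M},x^M),\qquad
g^\de=v^\de(\infty,x)=\limsup_{M\to\infty}g_M^\de.
\]
These functions are bounded, Borel in $(\la,x)$, and nondecreasing in $\de$. By
Proposition \ref{propspan}, $v^\de(\la,x)=g^\de$ for $\la\ge\la_0$. We call
$\de\in(-1/2,1/2)$ {\it regular} for $(\la,x)$ if it is a point of continuity of
$\de\mapsto v^\de(\la,x)$. For each $(\la,x)$, all but countably many $\de$ are regular.

\begin{theorem}
\label{thlimit}
Assume (A).

(i) Let $\ep$ be small, $|\de|\le1/2-\ep$ and $\la<\infty$. If $N,T\ge\ep^{-\ka}$,
$y\in\Si_N$, $|x-y|<\ep^\ka$ and $|(\log T)/N-\la|<\ep^\ka$, then
\begin{equation}
\label{eqsand}
v^{\de-\ep}(\la,x)-C\ep\le V_N^\de(T,y)\le v^{\de+\ep}(\la,x)+C\ep.
\end{equation}
For $N\ge\ep^{-\ka}$ one also has
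$g^{\de-\ep}-C\ep\le g_N^\de\le g^{\de+\ep}+C\ep$.

(ii) Let $\la\in[0,\infty]$, and let $\de$ be regular for $(\la,x)$. If $T_N\to\infty$,
$(\log T_N)/N\to\la$ and $\Si_N\ni y_N\to x$, then $V_N^\de(T_N,y_N)\to v^\de(\la,x)$.
If $\la=\infty$, then also $g_N^\de\to g^\de$.

(iii) Estimate \eqref{eqintro2} holds, and
$\int_{-1/2}^{1/2}|g_N^\de-g^\de|\,d\de\le CN^{-1/\ka}$. For almost every $\de$ there is a
constant $C(\de)$ such that $|g_N^\de-g^\de|\le C(\de)N^{-1/\ka}$ for all $N$.
\end{theorem}

\begin{proof}
(i) Apply Theorem \ref{thmain}, in both directions, to the triples $(N,T,y)$ and
$(M,Me^{\la M},x^M)$, and let $M\to\infty$. This gives \eqref{eqsand}. For the long-run
values take $x=y$ and $\la=(\log T)/N$, and let $T\to\infty$.

(ii) Let $N\to\infty$ and then $\ep\to0$ in (i). For $\la=\infty$ use also
Proposition \ref{propspan}.

(iii) Take $\ep=\min(N,T)^{-1/\ka}$, $y=x$ and $\la=(\log T)/N$. If $\ep$ is not small,
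there is nothing to prove. Otherwise, by \eqref{eqsand}, the integrand in
\eqref{eqintro2} is at most $v^{\de+\ep}-v^{\de-\ep}+C\ep$ for $|\de|\le1/2-\ep$. The
integral of this difference telescopes and is at most $C\ep$. The remaining $\de$ also
contribute at most $C\ep$. The same argument applies to $g_N^\de$. By (i), the last claim
holds at every $\de$ where the monotone function $g^\de$ is differentiable.
\end{proof}

\begin{remark}
Statement (i) can be read backwards. Solving the game for the single population size
$N=\lceil\ep^{-\ka}\rceil$ places the limit $g^\de$ between $g_N^{\de-\ep}-C\ep$ and
$g_N^{\de+\ep}+C\ep$. No knowledge of the kinetic dynamics is needed for this.
\end{remark}

\begin{theorem}
\label{thkin}
Assume (A). Let $T\ge2$, $x\in\Si_N$ and $\ep=((\log T)/N)^{1/(\ka+7)}$. If $\ep$ is small
and $|\de|\le1/2-\ep$, then
\[
V_\infty^{\de-\ep}(T,x)-C\ep\le V_N^\de(T,x)\le V_\infty^{\de+\ep}(T,x)+C\ep.
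\]
Consequently \eqref{eqintro3} holds. Moreover, if $x\in\Si$ and $\de$ is regular for
$(0,x)$, then $V_\infty^\de(T,x)\to v^\de(0,x)$ as $T\to\infty$.
\end{theorem}

\begin{proof}
We have $N=\ep^{-\ka-7}\log T\ge\ep^{-\ka-6}$. Compare $(N,T,x)$ with $(M,T,x^M)$ in both
directions, and let $M\to\infty$. For $T\le\ep^{-\ka}$ we use Proposition \ref{propshort},
and for $T>\ep^{-\ka}$ we use Theorem \ref{thmain}. Integrating in $\de$ as above gives
\eqref{eqintro3}.

Finally, take any small $\ep$, and let $N\to\infty$ in \eqref{eqsand} with $\la=0$ and
$y=x^N$. We get
\begin{equation}
\label{eqkin0}
v^{\de-\ep}(0,x)-C\ep\le V_\infty^\de(T,x)\le v^{\de+\ep}(0,x)+C\ep
\qquad\text{for }T\ge\ep^{-\ka},
\end{equation}
which implies the last statement.
\end{proof}

Thus, when $\de$ is regular for both $(0,x)$ and $(\infty,x)$, the two iterated limits
exist:
\[
\lim_{T\to\infty}\lim_{N\to\infty}V_N^\de(T,x^N)=v^\de(0,x),\qquad
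\lim_{N\to\infty}\lim_{T\to\infty}V_N^\de(T,x^N)=v^\de(\infty,x).
\]
They are the two ends of the family $v^\de(\la,x)$.

\section{Generic games}
\label{secgen}

We now return to $\de=0$. Fix the pools, the action sets and an integer $n\ge1$. Let $\GC$
be the set of games $\Ga=(Q,B)$ such that $B$ and all $Q_{ij}$ are continuous maps
$\AC\times\BC\to C^n(\Si)$, and $Q_{ij}>0$. With the uniform norm, $\GC$ is an open subset
of a Banach space. The condition on $\AC$ below holds for every compact convex subset of
a Euclidean space with more than one point.

\begin{theorem}
\label{thgen}
Let $\AC$ have no isolated points, and let $\mu$ be a Borel probability measure on
$[0,\infty]\times\Si$. Then the games for which $\de=0$ is regular for $\mu$-almost all
$(\la,x)$ form a dense $G_\de$ subset of $\GC$.

In particular, let countably many pairs $(\la,x)$ be given. For a dense $G_\de$ set of
games, the long-run values $g_N^0$ converge, and the conclusion of
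Theorem \ref{thlimit} (ii) holds at $\de=0$ for all these pairs.
\end{theorem}

\begin{proof}
Put $J_\Ga(\de)=\int v_\Ga^\de\,d\mu$ and $I(\Ga)=J_\Ga(0+)-J_\Ga(0-)$. By monotone
convergence, the set in question is $\{I=0\}$. By Baire's theorem it suffices to show that
$\{I<c\}$ is open and dense for every $c>0$.

Let $\eta>0$ be small. If $\Ga'$ is close enough to $\Ga$, then
$\HC_{\Ga'}^{\eta}\le\HC_\Ga^{2\eta}+\eta$ and
$\HC_{\Ga'}^{-\eta}\ge\HC_\Ga^{-2\eta}-\eta$. By \eqref{eqmono},
\[
I(\Ga')\le J_\Ga(2\eta)-J_\Ga(-2\eta)+2\eta.
\]
So $I$ is upper semicontinuous, and $\{I<c\}$ is open.

For density we build the advantage into the actions of player I. Given $\Ga$, choose an
arbitrarily small $\de>0$ at which $J_\Ga$ is continuous. Then choose $\eta\in(0,\de)$ with
$J_\Ga(\de+\eta)-J_\Ga(\de-\eta)+\eta<c$. Take a finite $r$-net in $\AC$. Since $\AC$ has no
isolated points, we can choose $2^{|\EC|}$ points within the distance $r$ of each point of
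the net, all of them distinct. By Tietze's theorem there is a continuous map
$s:\AC\to[-1,1]^\EC$ that takes all the values in $\{-1,1\}^\EC$ on each of these groups of
points. Let $\Ga'$ have the payoff $B$ and the rates
\[
Q'_{ij}(x,a,b)=(1+\de s_{ij}(a))Q_{ij}(x,a,b).
\]
Its distance from $\Ga$ is at most $\de\|\Ga\|$. Clearly
$\HC_{\Ga'}^{\eta/4}\le\HC_\Ga^{\de+\eta}$.

Conversely, for any $a$ and $\xi$ there is $a'$ within $2r$ of $a$ such that
$s_{ij}(a')\xi_{ij}=|\xi_{ij}|$ for all $(i,j)$. Replace $a$ by $a'$, and use the uniform
continuity of $B$ and of $\log Q_{ij}$. For small $r$ this gives
$\HC_{\Ga'}^{-\eta/4}\ge\HC_\Ga^{\de-\eta}-\eta$. By \eqref{eqmono}, $I(\Ga')<c$.

For the last assertion, take $\mu$ with atoms at the given pairs and at a pair with
$\la=\infty$.
\end{proof}

\section{Examples: two-state models}
\label{sectwo}

Two examples of a classical kind show that the restrictions in our theorems are needed.
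Take one pool with two types, write $x=x_1$, and let
\[
Q_{21}=e^{-\phi(x)},\qquad Q_{12}=e^{\phi(x)},\qquad B=x,
\]
with a Lipschitz function $\phi$. The actions $a,b$ play no role. Put
\[
\Phi(x)=x\log x+(1-x)\log(1-x)+2\int_0^x\phi(y)\,dy+{\rm const}.
\]
We can prescribe $\Phi$ on $[1/4,3/4]$ as any $C^2$ function with
$\Phi'(1/4)<0<\Phi'(3/4)$, and extend $\phi$ so that $\Phi$ is monotone on each of the two
remaining intervals. The kinetic drift has the sign of $-\Phi'$. The value $g_N^0$ is the
mean of the invariant law. By detailed balance this law has the weights
\[
\binom{N}{Nx}\exp\Big\{-2N\int_0^x\phi(y)\,dy+O(1)\Big\}.
\]
By Stirling's formula, up to a common factor they are comparable to $e^{-N\Phi(x)}$ on
$[1/4,3/4]$, and are $O(\sqrt Ne^{-N\Phi(x)})$ elsewhere.

\medskip
{\it The limits do not commute on an open set of games.} Let $\phi$ be smooth, and let
$\Phi$ have nondegenerate local minima at $1/3$ and $2/3$, the second being the unique global
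minimum. Birth and death chains are stochastically monotone and $B$ is increasing. Hence
\eqref{eqisaacs} is solved by the expected payoff of the chain whose upward and downward
rates are multiplied by $1+\de$ and $1-\de$. This replaces $\Phi$ by
$\Phi-x\log((1+\de)/(1-\de))$. So $g^\de\to2/3$ as $\de\to0$.

By the ordinary LLN, for small $|\de|$ the limit of $V_\infty^\de(T,1/3)$ as $T\to\infty$ is
the stable rest point near $1/3$. Thus $v^\de(0,1/3)\to1/3$ as $\de\to0$, by \eqref{eqkin0}.
By \eqref{eqmono},
\[
v^\de(0,1/3)<0.4<0.6<g^\de
\]
for all small $|\de|$ and all games close to this one. In particular, the left-hand side of
\eqref{eqintro3} need not tend to zero uniformly in $T$.

\medskip
{\it The long-run values need not converge for an exceptional game.} Let $\Phi>0$ outside
$\{1/3,2/3\}$, and for small $|s|$ let
\[
\Phi(1/3+s)=s^6,\qquad \Phi(2/3+s)=|s|^{6+\sin\log\log(1/|s|)}.
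\]
The second function is of class $C^2$, and for it $d\log\Phi/d\log|s|$ lies in $[4,8]$.
Define $s_N>0$ by $\Phi(2/3+s_N)=1/N$. The invariant law concentrates near the two zeros of
$\Phi$, and the ratio of the mass near $2/3$ to the mass near $1/3$ is comparable to
$s_NN^{1/6}$. Now $s_N=N^{-1/(6+\si_N)}$, where $\si_N=\sin\log\log(1/s_N)$ has both $1$ and
$-1$ as limit points. Hence both $2/3$ and $1/3$ are limit points of $g_N^0$.

\section*{Appendix: Notes and complements}

1. {\it Dynamic LLN with major players.} The model and the question come from \cite{KM}.
Convergence on a fixed horizon for a controlled population goes back to Gast, Gaujal and
Le Boudec \cite{GGL} and to Kolokoltsov \cite{Ko12}. For two principals, Averboukh \cite{Av}
obtained the error $N^{-1/2}$ on a fixed horizon, with a Lipschitz terminal payoff and under
the Isaacs condition. B\"auerle \cite{Ba} treats the average reward of the limiting problem
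for one controller, under ergodicity assumptions. We are not aware of an earlier published
convergence theorem, with or without a rate, for the long-run values of two principals that
needs no condition on the limiting dynamics.

2. {\it Metastability.} The time scales $e^{\la N}$, and the dependence of the limit on $\la$,
are familiar from the theory of Freidlin and Wentzell \cite{FW} for uncontrolled systems with
finitely many limit sets. See \cite{BW} for evolutionary games, and \cite{FK} for nonlinear
random perturbations. Dupuis and Kushner \cite{DK} studied the control of escape
probabilities. Small noise limits of ergodic control for diffusions with one controller are
analyzed in \cite{ABB} and \cite{SD}. The latter paper includes error bounds under stability
assumptions, and a one-dimensional model with tunneling.

3. {\it Limit values of deterministic problems.} The existence of $\lim_TV_\infty(T,x)$ is known
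under conditions such as nonexpansiveness \cite{QR} or ergodicity \cite{Ho}. For nonconvex
Hamiltonians the analogous vanishing discount limit can fail to exist \cite{Zi}.

4. {\it Methods.} Enlarging the control range and discarding countably many values of the
parameter is a device of Colonius and Kliemann \cite{CK}. Doubling the variables for a monotone
scheme is due to Crandall and Lions \cite{CL}. For its combination with the logarithmic
transformation see Evans and Ishii \cite{EI}, and for mean-field jump Hamiltonians near the
boundary of the simplex see Kraaij \cite{Kr}. Step 1 in the proof of Theorem \ref{thsign} is akin
to the comparison of moving fronts \cite{BSS}. As far as we know, the descent through the levels
for solutions that change sign, and the rescaling of the gaps in Section \ref{seclong}, are new.

\end{document}
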